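\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\Zp}{\boldsymbol{Z}}
\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BBE}{\mathbb{E}}
\newcommand{\clH}{\mathcal{H}}
\newcommand{\Ph}{\hat{P}_n}
\newcommand{\Rh}{\hat{R}_n}
\newcommand{\Ih}{\hat{I}_n}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}
\newcommand{\head}[1]{\medskip\noindent{\bf #1 }}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Limit Theorems\\
for Temporally Causal Discovery Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theocharous, Gregoriou, Sapountzis and Kontoyiannis showed that the
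plug-in estimator of the causal conditional directed information rate of
a Markov chain has a $\chi^2$ limit when the rate is zero, and a normal
limit when it is positive. Short, self-contained proofs of both theorems
are given here. The $\chi^2$ limit, previously deduced from the general
theory of likelihood ratio tests for Markov chains, is obtained from one
observation: the residual table of the data lies in a linear space whose
elements all become martingale differences when evaluated along the
chain. The dimension of this space is the number of degrees of freedom.
No likelihood is maximized, and no Jacobian, Hessian or covariance matrix
is computed. The argument also covers chains with forbidden transitions.
\end{abstract}

\section{Introduction}

\subsection{Directed information and conditional independence}

Given three finite-valued processes $\Xp=\{X_n\}$, $\Yp=\{Y_n\}$ and
$\Zp=\{Z_n\}$, Kramer's {\em causal conditional directed information}
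(CCDI)~\cite{kramer} is the sum of conditional mutual informations,
\begin{equation}
I(X_1^n\to Y_1^n\|Z_1^n):=\sum_{i=1}^n I(X_1^i;Y_i|Y_1^{i-1},Z_1^i),
\label{eq:CCDI}
\end{equation}
where $X_i^j=(X_i,\ldots,X_j)$. When it exists, the limit,
$$I(\Xp\to\Yp\|\Zp):=\lim_{n\to\infty}\frac1n I(X_1^n\to Y_1^n\|Z_1^n),$$
is the {\em CCDI rate}. The $i$th term in~(\ref{eq:CCDI}) measures how
much $X_1^i$ improves a forecast of $Y_i$ already based on $Y_1^{i-1}$
and $Z_1^i$. So the rate quantifies the influence of $\Xp$ on $\Yp$ in
Granger's sense~\cite{granger}, after adjusting for a possible
confounder $\Zp$.

\subsection{Limit theorems for the plug-in estimator}

Suppose the joint process is a Markov chain of order at most $k$, and
let $m,\ell,t$ be the alphabet sizes of $\Xp,\Yp,\Zp$. The two main
theorems of Theocharous, Gregoriou, Sapountzis and
Kontoyiannis~\cite{TGSK} concern the plug-in estimator $\Ih$ of the CCDI
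rate. Under the assumptions recalled in Section~\ref{s:main}, $\Ih$ is
asymptotically normal if the rate is positive, while if the rate is zero,
\begin{equation}
2n\Ih\toD\chi^2\Big(\ell^kt^{k+1}(m^{k+1}-1)(\ell-1)\Big).
\label{eq:chi}
\end{equation}
Their causality test rests on~(\ref{eq:chi}). Both results are contained
in Theorems~\ref{thmN} and~\ref{thmX} below. The proofs, given in the
Appendix, use nothing about Markov chains beyond the ergodic theorem.

\head{The $\chi^2$ limit.}
The main simplification is in the proof of~(\ref{eq:chi}). The estimator
is the relative entropy between an observed table and a fitted table with
the same margins. After division by the true probabilities, their
difference therefore lies {\em exactly} in a fixed space $\clH$ of
functions whose row and column means are zero. Zero row means make each
$h\in\clH$ a martingale difference along the chain, so that its
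asymptotic variance is just its squared norm. Zero column means then make
the fitted average of $h$ negligible. Hence the scaled residual converges
to a {\em standard} Gaussian vector in $\clH$, and $2n\Ih$ is
asymptotically its squared length.

\head{The normal limit.}
Here we keep the strategy of~\cite{KS,TGSK}, which compares $\Ih$ with an
average of information densities. Their four error terms are handled
together by one inequality, with no Taylor expansion and no law of the
iterated logarithm.

\head{Likelihood ratio proofs.}
The link between causality measures of this kind and likelihood ratios
appears in~\cite{GMR,BB}. Kontoyiannis and Skoularidou~\cite{KS} proved
both limit theorems without the process $\Zp$, and Molavipour, Bassi and
Skoglund~\cite{MBS} proved versions with $\Zp$, for stationary chains with
a common alphabet. The proofs of the $\chi^2$ limit
in~\cite{KS,MBS,TGSK} follow one plan. They parametrize the null and full
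models, maximize both likelihoods to identify $2n\Ih$ as a log-likelihood
ratio, check that the Jacobian of the null model has full rank, and then
quote Billingsley's extension of Wilks' theorem to Markov
chains~\cite{Bbook}, which supplies the limit itself. None of these four
steps is needed below.

\head{Contingency table proofs.}
A more elementary route to results of this type goes back to Anderson and
Goodman~\cite{AG}; see also~\cite{Bsurvey}. One shows that the transition
counts have the same joint limit as independent multinomial samples, and
then appeals to the theory of contingency tables. That second stage has
its own cost, namely identifying the law of a quadratic form in a singular
Gaussian vector. For conditional mutual information this is done
in~\cite{LKM}, in a setting with independent data, by showing that the
product of a Hessian and a covariance matrix is idempotent and computing
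its trace. Working inside $\clH$ replaces both stages by a
one-dimensional limit theorem, whose short proof is included.

\head{Borrowed ideas.}
The individual ingredients are known. Counting degrees of freedom through
the constraints on the margins is due to Fisher~\cite{fisher}, and
analyzing $\chi^2$ statistics through doubly centered functions is the
approach of Lancaster~\cite{lancaster}. Martingales already underlie the
theory in~\cite{Bbook}. The proof of Lemma~\ref{lem} is
McLeish's~\cite{mcleish}, and the use of the Poisson equation in
Appendix~\ref{app:N} is due to Gordin and Lif\v{s}ic~\cite{GL}. A
remainder that is a product of two estimation errors, as
in~(\ref{eq:fitted}), is also the mechanism behind the generalised
covariance measure of Shah and Peters~\cite{SP}; Shi and Shah~\cite{SS}
combine it with a martingale limit theorem to test Granger causality
using a different, studentized statistic. The contribution here is the
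arrangement of these ideas into a direct proof of~(\ref{eq:chi}).

\section{The CCDI rate and its estimation}
\label{s:main}

\subsection{Definitions and preliminaries}

Let $\{(X_n,Y_n,Z_n)\,;\,n\geq-k+1\}$ be a homogeneous Markov chain of
order at most $k\geq1$ on $A\times B\times C$, with transition matrix $Q$,
where $|A|=m$, $|B|=\ell$ and $|C|=t$. As usual, it is called irreducible
and aperiodic if its overlapping $k$-blocks form a first-order chain with
these properties. The state space of that chain may be any subset of
$(A\times B\times C)^k$, and the initial distribution on it is arbitrary.
If all entries of $Q$ are positive, the condition holds on the whole
product.

We use the {\em ergodic theorem} in the following form~\cite{chung}. A
finite, irreducible and aperiodic chain has a unique stationary law, which
is positive on every state. From any initial distribution, the law at time
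$n$ converges to it, and so does the empirical distribution, almost surely
(a.s.). Apart from this, we need only elementary properties of
entropy~\cite{CT} and the standard tools of weak convergence: L\'{e}vy's
continuity theorem, the Cram\'{e}r--Wold device, the continuous mapping
theorem and Slutsky's lemma. Logarithms are natural, and both $N(0,0)$ and
$\chi^2(0)$ denote the point mass at zero.

For $i\geq1$, split the $(k+1)$-block ending at time $i$ as,
$$W_i=(U_i,V_i,Y_i),\qquad U_i=X_{i-k}^i,\qquad
V_i=(Y_{i-k}^{i-1},Z_{i-k}^i).$$
Consecutive pairs of states of an irreducible and aperiodic chain form
another such chain, on the set of allowed transitions. So the ergodic
theorem applies to $\{W_i\}$, and also to $\{(W_i,W_{i+1})\}$. Let $S$ be
the state space of $\{W_i\}$, let $P$ be its stationary law, and let $\Ph$
be the empirical distribution of $W_1,\ldots,W_n$. Then $P>0$ on $S$ and
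$\Ph\to P$ a.s.

For a probability mass function $\mu$ on triples $w=(u,v,y)$, we write
$\mu(g)=\sum_w\mu(w)g(w)$. Marginals and conditionals are indicated by
their arguments, as in $\mu(v,y)$ and $\mu(u|v)$, with $0/0=0$. The
conditional mutual information between the $u$ and $y$ coordinates given
$v$ is the continuous function,
$$J(\mu)=\sum_{u,v,y}\mu(u,v,y)\log\frac{\mu(y|u,v)}{\mu(y|v)}
=\sum_{u,v,y}\mu(u,v,y)\log\frac{\mu(u,v,y)}{\mu(u|v)\mu(v,y)},$$
where terms with $\mu(u,v,y)=0$ are omitted. The {\em plug-in estimator},
denoted $\hat{I}_n^{(k)}(\Xp\to\Yp\|\Zp)$ in~\cite{TGSK}, is
$\Ih:=J(\Ph)$. Relative entropy is written
$D(\mu\|\nu)=\sum_w\mu(w)\log[\mu(w)/\nu(w)]$.

Finally, given the whole past together with $(X_i,Z_i)$, the probability
that $Y_i=y$ is proportional to
$Q(X_i,y,Z_i|X_{i-k}^{i-1},Y_{i-k}^{i-1},Z_{i-k}^{i-1})$. This involves
only $(U_i,V_i,y)$, and the same formula holds for the stationary chain.
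Therefore, for every initial distribution,
\begin{equation}
\BBP(Y_i=y\,|\,W_1^{i-1},U_i,V_i)=P(y|U_i,V_i),\qquad i\geq1.
\label{eq:markov}
\end{equation}

\subsection{A formula for the CCDI rate}

The following is~\cite[Proposition~2.1\,$(iii)$]{TGSK}. A direct proof is
given in Appendix~\ref{app:rate}.

\begin{proposition}[CCDI rate]
\label{prop}
Let $\{(X_n,Y_n,Z_n)\}$ be irreducible and aperiodic, of order at most
$k$. If $\{(Y_n,Z_n)\}$ is a Markov chain of order at most $k$ as well,
then the CCDI rate exists and $I(\Xp\to\Yp\|\Zp)=J(P)$.
\end{proposition}

This identification is the only role of the assumption on
$\{(Y_n,Z_n)\}$, so we state the limit theorems in terms of $J(P)$.

\subsection{Asymptotics of the estimator}

Define the information density $f$ on $S$ by,
$$f(u,v,y)=\log\frac{P(u,y|v)}{P(u|v)P(y|v)}
=\log\frac{P(y|u,v)}{P(y|v)},$$
so that $P(f)=J(P)$.

\begin{theorem}[Asymptotic normality]
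\label{thmN}
Let $\{(X_n,Y_n,Z_n)\}$ be irreducible and aperiodic, of order at most
$k$, with any initial distribution. Then the limit,
$$\sigma^2=\lim_{n\to\infty}\frac1n
\operatorname{Var}\Big\{\sum_{i=1}^nf(W_i)\Big\},$$
exists and is finite, and,
$$\sqrt{n}\,\big[\Ih-J(P)\big]\toD N(0,\sigma^2),
\quad\mbox{as }n\to\infty.$$
\end{theorem}

For each $v$ with $P(v)>0$, let $A_v=\{u:P(u,v)>0\}$ and
$B_v=\{y:P(v,y)>0\}$.

\begin{theorem}[$\chi^2$ convergence]
\label{thmX}
Let $\{(X_n,Y_n,Z_n)\}$ be irreducible and aperiodic, of order at most
$k$, with any initial distribution. If $J(P)=0$ then, as $n\to\infty$,
$$2n\Ih\toD\chi^2(d),\qquad\mbox{where}\quad
d=\sum_{v:P(v)>0}(|A_v|-1)(|B_v|-1).$$
In particular, if all entries of $Q$ are positive, then
$d=\ell^kt^{k+1}(m^{k+1}-1)(\ell-1)$.
\end{theorem}

The proofs are in Appendices~\ref{app:N} and~\ref{app:X}, and neither
depends on the other. When $\{(Y_n,Z_n)\}$ is Markov of order at most $k$,
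Proposition~\ref{prop} allows $J(P)$ to be replaced by
$I(\Xp\to\Yp\|\Zp)$ in both statements, which gives Theorems~2.2 and~2.3
of~\cite{TGSK} in full. The latter assumes that $Q$ is positive; the
possibility of relaxing this is mentioned there without proof.

\subsection{The causality test}

The test of~\cite{TGSK} rejects the hypothesis $J(P)=0$ when $2n\Ih$
exceeds the upper $\alpha$-quantile of $\chi^2(d)$. For $d\geq1$,
Theorem~\ref{thmX} shows that its asymptotic level is $\alpha$. If
$J(P)>0$, then $2n\Ih\to\infty$ a.s., and its power tends to one.

\head{Beyond Markov chains.}
The proof of Theorem~\ref{thmX} uses the Markov assumption only
through~(\ref{eq:markov}), the a.s.\ convergence $\Ph\to P$, and the fact
that each $W_i$ lies in the support $S$ of $P$. It therefore applies
unchanged to any stationary ergodic process in which, given $V_i$, the
variable $Y_i$ is independent of $(W_1^{i-1},U_i)$. In particular, $\Xp$
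and $\Zp$ may have unbounded memory.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop}}
\label{app:rate}

Let $i>k$. By~(\ref{eq:markov}),
$H(Y_i|Y_1^{i-1},X_1^i,Z_1^i)=H(Y_i|U_i,V_i)$. By assumption, the law of
$(Y_i,Z_i)$ given $(Y_1^{i-1},Z_1^{i-1})$ depends only on the last $k$
pairs, and conditioning further on $Z_i$ gives
$H(Y_i|Y_1^{i-1},Z_1^i)=H(Y_i|V_i)$. So the $i$th term
of~(\ref{eq:CCDI}) is,
$$H(Y_i|V_i)-H(Y_i|U_i,V_i)=J(P_{W_i}),$$
where $P_{W_i}$ is the law of $W_i$. Since $P_{W_i}\to P$ and $J$ is
continuous, these terms converge to $J(P)$, and so do their averages.
\qed

\subsection{A martingale lemma}

Both theorems use the simplest case of the martingale central limit
theorem.

\begin{lemma}
\label{lem}
Let $\{\xi_j\}$ be uniformly bounded martingale differences such that
$\frac1n\sum_{j=1}^n\xi_j^2\to s^2$ a.s., for a constant $s^2$. Then
$T_n:=n^{-1/2}\sum_{j=1}^n\xi_j\toD N(0,s^2)$.
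\end{lemma}

\noindent
{\sc Proof. }
Fix $\theta\in\mathbb{R}$. Successive conditioning shows that the product
$\Pi_n=\prod_{j=1}^n(1+\mathrm{i}\theta\xi_j/\sqrt{n})$ has mean~1. Since
$\log(1+\mathrm{i}x)=\mathrm{i}x+x^2/2+O(|x|^3)$ for real $x$,
$$\Pi_n=\exp\big\{\mathrm{i}\theta T_n+\theta^2s^2/2+\epsilon_n\big\},$$
where the $\epsilon_n$ are uniformly bounded and tend to zero a.s. Hence
$|\BBE e^{\mathrm{i}\theta T_n}-e^{-\theta^2s^2/2}|
\leq\BBE|1-e^{\epsilon_n}|\to0$, and L\'{e}vy's theorem applies.
\qed

\subsection{Proof of Theorem~\ref{thmN}}
\label{app:N}

First consider the empirical average of any $g:S\to\mathbb{R}$. Let $K$ be
the transition matrix of $\{W_i\}$. By irreducibility and the maximum
principle, only constants satisfy $K\phi=\phi$. So the range of
$\mathrm{Id}-K$ has codimension one and, as $PK=P$, it consists of all
functions with $P$-mean zero. Choose $\phi$ with $g-P(g)=\phi-K\phi$.
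Then,
$$n\big[\Ph(g)-P(g)\big]=\sum_{i=1}^n\xi_i+\phi(W_1)-\phi(W_{n+1}),
\qquad\xi_i:=\phi(W_{i+1})-K\phi(W_i).$$
The $\xi_i$ are bounded martingale differences, and
$\frac1n\sum_{i=1}^n\xi_i^2$ tends a.s.\ to a constant $s_g^2$ by the
ergodic theorem for pairs. By orthogonality and bounded convergence,
$\frac1n\BBE[(\sum_{i=1}^n\xi_i)^2]\to s_g^2$ as well. As the two boundary
terms are bounded, this and Lemma~\ref{lem} give,
\begin{equation}
\sqrt{n}\,\big[\Ph(g)-P(g)\big]\toD N(0,s_g^2),
\quad\mbox{with second moment and variance tending to }s_g^2.
\label{eq:clt}
\end{equation}

Next, by the definitions of $\Ih$ and $f$,
$$\Ih-\Ph(f)=\sum_{u,v,y}\Ph(u,v,y)\log\frac{\Ph(y|u,v)}{P(y|u,v)}
-\sum_{v,y}\Ph(v,y)\log\frac{\Ph(y|v)}{P(y|v)}.$$
Each sum is a conditional relative entropy, so by the chain rule each lies
between $0$ and $D(\Ph\|P)$. Using $\log x\leq x-1$, we get,
$$\big|\Ih-\Ph(f)\big|\leq D(\Ph\|P)
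\leq\sum_{w\in S}\frac{[\Ph(w)-P(w)]^2}{P(w)}.$$
The right-hand side has mean $O(1/n)$, by~(\ref{eq:clt}) applied to
indicator functions. Hence $\sqrt{n}[\Ih-\Ph(f)]\to0$ in probability,
and~(\ref{eq:clt}) with $g=f$ gives the theorem, with $\sigma^2=s_f^2$.
\qed

\subsection{Proof of Theorem~\ref{thmX}}
\label{app:X}

The hypothesis $J(P)=0$ means that $P(u,v,y)=P(v)P(u|v)P(y|v)$. So $S$
consists of one rectangular table $A_v\times B_v$ for each $v$, with rows
$u$ and columns $y$. All functions below are defined on $S$, and all
indices range over these tables. Put $\langle g,h\rangle=P(gh)$ and
$\|h\|^2=P(h^2)$, and let $\clH$ be the space of real functions $h$ whose
row and column means are zero:
\begin{align}
\sum_yP(y|v)h(u,v,y)&=0,\quad\mbox{for all }u,v,\label{eq:row}\\
\sum_uP(u|v)h(u,v,y)&=0,\quad\mbox{for all }v,y.\label{eq:col}
\end{align}
Equivalently, the numbers $P(w)h(w)$ sum to zero along every row and
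column of every table. Such a table is freely specified by its entries
outside one row and one column, so $\dim\clH=d$.

Define the fitted distribution and the scaled residual by,
$$\Rh(u,v,y)=\Ph(u|v)\Ph(v,y),\qquad
r_n=\sqrt{n}\,\frac{\Ph-\Rh}{P}.$$
Then $\Ih=D(\Ph\|\Rh)$. Also $r_n\in\clH$, because $\Ph$ and $\Rh$ have
the same row and column sums.

\head{Step 1: Observed averages.}
Suppose $h$ satisfies~(\ref{eq:row}). By~(\ref{eq:markov}), the law of
$Y_i$ given $(W_1^{i-1},U_i,V_i)$ is $P(\cdot|U_i,V_i)=P(\cdot|V_i)$, so
the $h(W_i)$ are bounded martingale differences. Since
$\Ph(h^2)\to\|h\|^2$ a.s., Lemma~\ref{lem} gives,
\begin{equation}
\sqrt{n}\,\Ph(h)\toD N(0,\|h\|^2).
\label{eq:observed}
\end{equation}

\head{Step 2: Fitted averages.}
Let $h\in\clH$. Define $h_{uv}(u',v',y)$ to be $h(u,v,y)$ if $v'=v$, and
zero otherwise, so that $\Ph(h_{uv})=\sum_y\Ph(v,y)h(u,v,y)$.
By~(\ref{eq:col}) we have $\sum_uP(u|v)h_{uv}=0$, and therefore,
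\begin{equation}
\sqrt{n}\,\Rh(h)=\sum_{u,v}\Ph(u|v)\,\sqrt{n}\,\Ph(h_{uv})
=\sum_{u,v}\big[\Ph(u|v)-P(u|v)\big]\sqrt{n}\,\Ph(h_{uv}).
\label{eq:fitted}
\end{equation}
Each bracket tends to zero a.s. Each $h_{uv}$ inherits~(\ref{eq:row}) from
$h$, so $\sqrt{n}\Ph(h_{uv})$ converges in distribution by Step~1. Thus
$\sqrt{n}\Rh(h)\to0$ in probability and, by~(\ref{eq:observed}),
$$\langle r_n,h\rangle=\sqrt{n}\,\Ph(h)-\sqrt{n}\,\Rh(h)
\toD N(0,\|h\|^2),\quad\mbox{for every }h\in\clH.$$
By the Cram\'{e}r--Wold device, $r_n$ converges in distribution to a
standard Gaussian vector in the $d$-dimensional Euclidean space $\clH$.
Consequently $\|r_n\|^2\toD\chi^2(d)$.

\head{Step 3: Relative entropy.}
For $p,q>0$, Taylor's theorem gives
$p\log(p/q)=(p-q)+(p-q)^2/(2\zeta)$, for some $\zeta$ between $p$ and $q$.
Almost surely, $\Ph$ and $\Rh$ both converge to $P>0$. So for large $n$ we
may take $p=\Ph(w)$ and $q=\Rh(w)$, and the intermediate points satisfy
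$\zeta_n(w)\to P(w)$. The linear terms cancel on summing over $w$,
leaving,
$$2n\Ih=\sum_{w\in S}\frac{P(w)}{\zeta_n(w)}\,P(w)r_n(w)^2
=(1+o(1))\,\|r_n\|^2\quad\mbox{a.s.}$$
Slutsky's lemma now gives $2n\Ih\toD\chi^2(d)$.

Finally, if $Q$ is positive then $S$ contains every $(k+1)$-block. There
are then $\ell^kt^{k+1}$ tables, each with $m^{k+1}$ rows and $\ell$
columns, so $d=\ell^kt^{k+1}(m^{k+1}-1)(\ell-1)$.
\qed

\end{document}
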